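# Borrowing from Past Experiments Almost Without Harm: Sharp Thresholds for Oracle Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** An archive of past experiments can sharpen the estimate of a new treatment effect, but it can also raise its mean squared error (MSE). We determine exactly how small the worst-case harm can be made without giving up any of the limiting benefit. We assume only that outcomes have finite variance and that the stream of experiments is stationary. With $M$ past experiments, a single estimator can stay within $\varepsilon_M$ of the sample mean's MSE for every such stream and also reach an oracle MSE for every regular stream if and only if $M-\log_2\log(1/\varepsilon_M)\to\infty$. The construction needs no normality, known variances, or bound on the biases. We then ask what changes if the firm waits for $d$ later experiments before reporting. Under Gaussian noise, waiting for one experiment replaces $\log_2\log(1/\varepsilon_M)$ by the iterated logarithm $\log^*(1/\varepsilon_M)$, and this is again sharp. Waiting for two removes the harm altogether: one estimator strictly dominates the sample mean and converges to the optimal nonlinear smoother. For $d\le1$, no finite archive permits exact dominance.

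## 1. Introduction

A firm that has just finished an A/B test usually holds the results of many earlier ones. Shrinking the new estimate toward a prediction built from them lowers its variance. It also introduces a bias of unknown size, because the earlier interventions were different.

Zhang, Ham, and Jasin (2026) study this problem for one target effect and $M$ past experiments. They show that an oracle who knows the biases always gains, and they derive the large-$M$ MSE of three feasible estimators. The best of the three depends on the unknown average and dispersion of the biases, and each can lose to the sample mean. They also note that James–Stein dominance does not cover a univariate target. A manager is therefore left asking whether one rule can collect the available benefit without risking a meaningful loss.

If protection is required for every fixed vector of biases, the admissibility of the sample mean makes the answer negative. A firm, however, applies its rule to one experiment after another. We model this by treating the experiments as a stationary process, so that the current one has no special position in the stream. Effects may still drift, cycle, or switch regimes, and the whole archive may be misaligned with the target.

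The answer is then essentially positive. The expected error saved on earlier experiments can pay for the risk taken on the current one. A risk budget $w$ earns savings of order $\sqrt w$, so a budget of $\varepsilon$ becomes substantial after about $\log_2\log(1/\varepsilon)$ experiments. We show that this is the entire price of protection, even for an estimator that must learn an arbitrary unknown process.

### 1.1. Literature Review and Contributions

The tradeoff between benefit and worst-case harm goes back to Hodges and Lehmann (1952), Efron and Morris (1971), and Bickel (1983). Recent work on combining biased and unbiased estimates includes Oberst et al. (2023), Armstrong et al. (2025), and Chakraborty and Maity (2026). Their worst case is taken over fixed biases, where a fixed benefit requires a fixed amount of harm. Exact dominance results (Stein 1956, James and Stein 1961), including those for filtering (Manton et al. 1998), sum the loss over at least three coordinates.

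The closest distribution-free work is Ignatiadis et al. (2023), which follows Johns (1957) and Coey and Cunningham (2019). For independent and identically distributed units, they attain an oracle that leaves one observation out. We use their leave-one-out idea and a benchmark at least as demanding as theirs. Weissman et al. (2007) and Greenshtein et al. (2014) give asymptotic guarantees for dependent signals. These papers do not characterize the smallest finite-sample harm compatible with efficiency.

We make three contributions.

1. We give a closed-form estimator whose harm is at most $\varepsilon$, and show that its benefit is optimal up to an absolute constant under Gaussian effects (Theorems 1 and 2).
2. We find the exact condition under which protection and oracle efficiency are compatible, with no distributional assumptions (Theorems 3 and 4).
3. We solve the same problem under Gaussian noise for every reporting delay (Theorem 5).

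Theorems 4 and 5 are the main results.

Several tools are borrowed. The weights in Section 4 are the Prod weights of Cesa-Bianchi et al. (2007), with a protected baseline as in Even-Dar et al. (2008) and Sani et al. (2014). Such schemes multiply a budget by a bounded factor per round, and on their own need order $\log(1/\varepsilon)$ rounds (see also Kapralov and Panigrahy 2011). Reinvesting an error budget resembles alpha-investing (Foster and Stine 2008), and the monotone recursions follow Loynes (1962). The lower bounds use Blyth's (1951) method, with the planar logarithmic cutoff familiar from the recurrence theory of Brown (1971). Repeated square roots also appear in error bounds for convex quadratic inequalities (Wang and Pang 1994).

Section 2 sets up the problem, and Sections 3–5 present the results. Section 6 discusses managerial implications, and Section 7 concludes. All proofs are in the appendices.

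## 2. Problem Formulation and Oracle Benchmark

### 2.1. Sampling Model and Benchmark

Experiment $t\in\mathbb Z$ has a sample size $n_t\ge2$, an outcome distribution $F_t$ with mean $\theta_t$ and variance $\sigma_t^2$, and data $D_t=(Y_{t,1},\dots,Y_{t,n_t})$. An observation may be the treatment–control difference in one bucket of users. Write $\bar Y_t$ for the sample mean and $V_t=\sigma_t^2/n_t$. Let $\widehat V_t$ be the unbiased sample variance divided by $n_t$. Let $D_{<t}$ denote all earlier data, and let $\mathcal F_t$ be generated by $D_{<t}$ and $(n_s,F_s)_{s\le t}$.

**Assumption 1 (Sampling).** Given $\mathcal F_t$, the entries of $D_t$ are i.i.d. from $F_t$. Moreover, $\mathbb E V_t<\infty$.

**Assumption 2 (Stationarity).** The process $(n_t,F_t,D_t)_{t\in\mathbb Z}$ is strictly stationary.

Let $\mathcal P$ be the class of all such processes. Effects may be correlated with sample sizes, and interventions may be chosen in response to earlier results. No mixing or ergodicity is assumed.

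The target is $\theta_0$. An estimator with archive size $M$ is a function of $(D_{-M},\dots,D_0)$. Its excess MSE over no borrowing is
$$
\Delta_P(\hat\theta)=\mathbb E_P(\hat\theta-\theta_0)^2-\mathbb E_P(\bar Y_0-\theta_0)^2 .
$$
We call $\hat\theta$ **$\varepsilon$-safe** on a class if $\Delta_P(\hat\theta)\le\varepsilon$ for every $P$ in that class.

Our impossibility results hold already in a Gaussian subclass $\mathcal G\subset\mathcal P$. There $n_t=n$ is fixed, $F_t=N(\theta_t,n)$, and the stationary effect process is independent of the noise. In $\mathcal G$ we write $X_t=\bar Y_t$, so that $X_t\mid\theta_t\sim N(\theta_t,1)$. Let $P_\delta\in\mathcal G$ have i.i.d. $N(0,\delta)$ effects, so that $\delta$ is the dispersion of the biases $\theta_{-i}-\theta_0$ across the archive.

### 2.2. Oracle Benchmark

Let $Y_{t,-j}$ be the sample $D_t$ with observation $j$ deleted, and let $\bar Y_{t,-j}$ be its mean. For a function $h$, define
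$$
g_t(h)=\frac1{n_t}\sum_{j}h(D_{<t},Y_{t,-j}),\qquad
c_t(h)=\frac1{n_t}\sum_{j}(\bar Y_t-Y_{t,j})\,h(D_{<t},Y_{t,-j}).
$$

**Lemma 1.** *Under Assumption 1, for bounded $h$,*
$$
\mathbb E[(\bar Y_t-\theta_t)g_t(h)\mid\mathcal F_t]=\mathbb E[c_t(h)\mid\mathcal F_t].
$$

Thus $g_t(h)^2+2c_t(h)$ is an unbiased estimate of the excess MSE of $\bar Y_t+g_t(h)$.

Our oracle knows $P$ and sees the infinite past. Its MSE is
$$
R^*(P)=\inf_h\ \mathbb E_P\big(\bar Y_0+g_0(h)-\theta_0\big)^2 ,
$$
where $h$ ranges over all functions with $\mathbb E_P\,h(D_{<0},Y_{0,-1})^2<\infty$. This class includes linear shrinkage toward any archive-based prediction with finite MSE. In particular, $R^*(P_\delta)=\delta/(1+\delta)$ is the full Bayes risk.

By Jensen's inequality, $R^*(P)$ is at most the Bayes risk given the infinite past and $n_0-1$ target observations. The remaining observation cannot be recovered in general. For i.i.d. experiments with $n$ Bernoulli outcomes each, the data identify only $n$ moments of $\theta_0$, while the full posterior mean involves moment $n+1$.

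A sequence $\hat\theta_M$ is **efficient** at $P$ if $\limsup_M\mathbb E_P(\hat\theta_M-\theta_0)^2\le R^*(P)$. We call $P$ **regular** if
$$
\mathbb E\log^+\log^+|\theta_0|<\infty\qquad\text{and}\qquad \mathbb E\log^+\log^+(1/\widehat V_0)<\infty .
$$
Regularity is never needed for safety.

## 3. Nested-Radical Shrinkage Estimator

### 3.1. Construction of the Estimator

Fix a scale $\kappa>0$ and let $s(y)=y/\sqrt{\kappa^2+y^2}$. Define
$$
u_t=\frac1{n_t}\sum_j s(\bar Y_{t,-j}),\qquad
\xi_t=\frac1{n_t}\sum_j(\bar Y_t-Y_{t,j})\,s(\bar Y_{t,-j}).
$$
Then $|u_t|\le1$, and $\xi_t\ge0$ because $s$ is increasing. By Lemma 1, subtracting $au_t$ from $\bar Y_t$ costs at most $a^2$ and saves $2a\xi_t$ in expectation. The archive determines $a$:
$$
\hat\theta^{\rm NR}_M=\bar Y_0-a_Mu_0,\qquad
a_M=\sqrt{\varepsilon+\xi_{-1}\sqrt{\varepsilon+\xi_{-2}\sqrt{\cdots\sqrt{\varepsilon+\xi_{-M}\sqrt\varepsilon}}}}\,,
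\tag{1}
$$
with $a_0=\sqrt\varepsilon$.

**Theorem 1.** *For every $P\in\mathcal P$, $M\ge0$, and $\varepsilon>0$,*
$$
\Delta_P(\hat\theta^{\rm NR}_M)\ \le\ \varepsilon-\mathbb E_P[a_M\xi_0]\ \le\ \varepsilon-\varepsilon^{2^{-(M+1)}}\,\mathbb E_P\prod_{i=0}^M\xi_{-i}^{\,2^{-i}} .
$$

Each past experiment takes one more square root of the tolerance. The factor $\varepsilon^{2^{-(M+1)}}$ exceeds $0.8$ when $\varepsilon=10^{-6}$ and $M=5$. It exceeds $0.89$ when $\varepsilon=10^{-100}$ and $M=10$.

Without stationarity, the protection still holds on average over the firm's experiments. This covers arbitrary fixed effects.

**Proposition 1.** *Let experiments $1,\dots,T$ satisfy Assumption 1. Estimate each $\theta_t$ by (1), using the preceding $\min(M,t-1)$ experiments. Then the average excess MSE is at most $\varepsilon$.*

### 3.2. Optimality of the Tradeoff

Under $P_\delta$, the oracle saves $1/(1+\delta)$. The next result identifies the fraction of this saving available to a safe estimator.

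**Theorem 2.** *Let $M\ge0$, $\delta\ge1$, and $0<\varepsilon\le1/\delta$. Every estimator that is $\varepsilon$-safe on $\mathcal G$ satisfies*
$$
-\Delta_{P_\delta}(\hat\theta)\le\frac5\delta\,(\delta\varepsilon)^{2^{-(M+1)}} .
$$
*Conversely, an estimator of the form (1) is $\varepsilon$-safe on $\mathcal P$ and saves at least $c\,\delta^{-1}(\delta\varepsilon)^{2^{-(M+1)}}$ under $P_\delta$, where $c>0$ is an absolute constant.*

If safety were required for each fixed vector of effects, Lemma 3 in Appendix B would cap the saving at $2\sqrt{\varepsilon/\delta}$ for every $M$.

## 4. Self-Financing Shrinkage Estimator

Estimator (1) shrinks in a fixed way and is not efficient in general. We now use its savings to pay for trying other rules. To prepare for Section 5, we let estimators also use $d\ge0$ later experiments. In the class $\mathcal P$ we always take $d=0$.

### 4.1. Construction of the Estimator

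Fix a class of processes. A subscript $t$ on a statistic means that its data window is shifted by $t$. The construction has two ingredients.

A **seed** with memory $m$ consists of an estimator $\hat\theta^S$ and a statistic $H\in[0,1]$, both functions of $(D_{-m},\dots,D_d)$, such that
$$
\Delta_P(\hat\theta^S)\le\varepsilon-\mathbb E_PH\quad\text{for every $P$ in the class.}
\tag{2}
$$
Theorem 1 provides a seed with $H=\min(1,a_m\xi_0)$.

An **audited rule** with memory $K$ consists of bounded functions $g_t$ and $\ell_t$ of $(D_{t-K},\dots,D_{t+d})$ such that, throughout the class,
$$
\mathbb E\big[(\bar Y_t+g_t-\theta_t)^2-(\bar Y_t-\theta_t)^2\,\big|\,D_{<t}\big]\le\mathbb E[\ell_t\mid D_{<t}].
\tag{3}
$$
For example, let a prediction $\mu$ and a weight $w\ge0$ be arbitrary functions of the last $K$ experiments. Let $h$ be $w(\mu-\bar Y_{t,-j})$ clipped to $[-b,b]$. Then $c_t(h)\le0$. By Lemma 1, $g_t(h)$ is audited by $\ell_t=\max\{g_t(h)^2+2c_t(h),-B\}$ for any $B>0$.

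Take audited rules $(g_{j,t},\ell_{j,t})$, $j=1,\dots,J$, with memory at most $K$ and $|\ell_{j,t}|\le B_j$, where $B_j\ge1$. Choose $N\ge1$ and $0<\eta\le1/(2\max_jB_j)$, and put $q=d+1$. For $0\le k<N$, define
$$
v_j^{(k)}=\frac{\eta H_{-(k+1)q}}{J}\prod_{i=1}^{k}(1-\eta\,\ell_{j,-iq}),\qquad
\hat\theta^{(k)}=\bar Y_0+\frac{\sum_jv_j^{(k)}g_{j,0}}{1+\sum_jv_j^{(k)}} .
$$
The self-financing estimator is
$$
\hat\theta^{\rm SF}=\frac1{N+1}\Big(\hat\theta^S+\sum_{k=0}^{N-1}\hat\theta^{(k)}\Big).
\tag{4}
$$
It uses at most $\max(m,K)+Nq$ past experiments.

**Theorem 3.** *Estimator (4) is $\varepsilon$-safe on the class. For every $P$ in the class, every $j\le J$, and every $\gamma\in(0,1]$,*
$$
\Delta_P(\hat\theta^{\rm SF})\le\frac{N}{N+1}\Big[\mathbb E_P\ell_{j,0}+\eta B_j^2+B_j\,P(H<\gamma)\Big]
+\frac1{N+1}\Big[\varepsilon+\frac1\eta\log\frac{J}{\eta\gamma}\Big].
$$

The bound contains no $\log(1/\varepsilon)$ term. A small tolerance enters only through the memory that the seed needs to keep $H$ away from zero.

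### 4.2. $M$-Asymptotic Analysis

**Theorem 4.** *Let $\varepsilon_M\in(0,1)$ be any sequence of tolerances.*

*(i) Suppose that*
$$
M-\log_2\log(1/\varepsilon_M)\to\infty .
\tag{5}
$$
*Then there are estimators $\hat\theta_M$ that are $\varepsilon_M$-safe on $\mathcal P$ for every $M$ and efficient at every regular $P\in\mathcal P$. If $\log^+\log(1/\varepsilon_M)=o(M)$, the same estimators are efficient at every $P\in\mathcal P$.*

*(ii) If (5) fails, then no sequence of estimators that is $\varepsilon_M$-safe on $\mathcal G$ is efficient at the regular process $P_1$.*

For example, the tolerance $\exp(-2^M/M)$ is compatible with efficiency at every regular process. The tolerance $\exp(-c\,2^M)$ is not, for any $c>0$, even if the noise is Gaussian with known variance. The tolerance $\exp(-2^{\sqrt M})$ is compatible with efficiency under Assumptions 1 and 2 alone, which includes binary outcomes.

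## 5. Shrinkage with Delayed Reporting

A firm can sometimes postpone or revise a report after a few more experiments have finished. In this section we work in $\mathcal G$ and let the estimator use experiments $-M,\dots,d$. The benchmark is the optimal smoother, with no observation deleted:
$$
R_d(P)=\inf_f\ \mathbb E_P\big(f(\dots,X_{d-1},X_d)-\theta_0\big)^2 .
$$
Call a tolerance sequence **attainable** if some estimators are $\varepsilon_M$-safe on $\mathcal G$ for every $M$ and have MSE converging to $R_d(P)$ for every regular $P\in\mathcal G$.

Let $\tau_0=1$ and $\tau_{i+1}=e^{\tau_i}$. The iterated logarithm is $\log^*x=\min\{i:\tau_i\ge x\}$.

**Theorem 5.**

*(i) For $d=0$, a sequence $\varepsilon_M\in(0,1)$ is attainable if and only if $M-\log_2\log(1/\varepsilon_M)\to\infty$.*

*(ii) For $d=1$, a sequence $\varepsilon_M\in(0,1)$ is attainable if and only if $M-\log^*(1/\varepsilon_M)\to\infty$.*

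*(iii) For $d\ge2$, the sequence $\varepsilon_M\equiv0$ is attainable, by estimators with $\Delta_P<0$ for every $P\in\mathcal G$ and every $M\ge2$.*

*(iv) For $d\le1$ and every finite $M$, an estimator that is $0$-safe on $\mathcal G$ equals $X_0$ almost surely.*

Under stationarity, therefore, the James–Stein dimension of a single target is $d+1$. It counts the target and the experiments that follow it. Past experiments cannot raise this dimension, but they make the shortfall from dominance vanish very quickly.

## 6. Comparison of Estimators with Managerial Insights

Table 1 summarizes the price of protection. As the archive exceeds the stated size by a growing margin, protection costs nothing in limiting MSE.

| Later experiments available | Past experiments needed to fund tolerance $\varepsilon$ | Exact dominance |
|---|---|---|
| None | $\log_2\log(1/\varepsilon)$ | Impossible |
| One | $\log^*(1/\varepsilon)$ | Impossible |
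| Two or more | Two suffice, even for $\varepsilon=0$ | Possible |

*Table 1. The price of protection. The first row is distribution-free, and the others assume Gaussian noise.*

A manager need not diagnose the bias environment before borrowing. Candidate rules suited to different environments can be combined through (4), and the protection holds whichever is appropriate.

The tolerance can also be set very low. Replacing $\varepsilon$ by $\varepsilon^2$ costs one additional past experiment.

The guarantee applies to a policy that is used routinely. It does not hold conditionally on an experiment chosen because it is unusual.

## 7. Concluding Remark

For a stationary stream of experiments, almost complete protection is compatible with oracle efficiency, and we have located the exact boundary for every reporting delay.

The estimators that are efficient at every regular process use a growing dictionary of rules and may converge slowly. An implementation would use a short list of rules, for which Theorem 3 gives a finite-sample bound. We have not determined the optimal rate in that bound, or whether the gains from delay persist without Gaussian noise.

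## Appendix A. Proofs of Lemma 1, Theorem 1, and Proposition 1

**Lemma 1.** We have
$$
(\bar Y_t-\theta_t)g_t(h)-c_t(h)=\frac1{n_t}\sum_j(Y_{t,j}-\theta_t)\,h(D_{<t},Y_{t,-j}).
$$
Given $\mathcal F_t$, each summand is a product of independent factors, the first of which has mean zero. ∎

**A lower bound on $\xi_t$.** Note that $\bar Y_{t,-j}-\bar Y_t=(\bar Y_t-Y_{t,j})/(n_t-1)$. The deviations from the mean sum to zero, so Cauchy–Schwarz gives $|\bar Y_{t,-j}-\bar Y_t|\le\widehat V_t^{1/2}$. For the same reason, we may subtract $s(\bar Y_t)$ from each $s(\bar Y_{t,-j})$ in the definition of $\xi_t$. The mean value theorem then gives
$$
\xi_t\ge\widehat V_t\,s'\big(|\bar Y_t|+\widehat V_t^{1/2}\big),\qquad s'(y)=\kappa^{-1}(1+y^2/\kappa^2)^{-3/2}.
\tag{6}
$$

**Theorem 1.** Define
$$
W_t^{(0)}=\varepsilon,\qquad W_{t+1}^{(k+1)}=\varepsilon+\xi_t\sqrt{W_t^{(k)}} .
$$
Then $W_t^{(k)}$ is a function of $D_{<t}$, and $a_M^2=W_0^{(M)}$. The update is nondecreasing and $W_t^{(1)}\ge W_t^{(0)}$. By induction, $W_t^{(k+1)}\ge W_t^{(k)}$ for all $k$ and $t$.

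Lemma 1 gives $\mathbb E[\xi_t\mid\mathcal F_t]\le\sqrt{V_t}$. Hence $\mathbb EW_{t+1}^{(k+1)}\le\varepsilon+(\mathbb EV_t\,\mathbb EW_t^{(k)})^{1/2}$, and all these expectations are finite. By stationarity and monotonicity,
$$
\mathbb Ea_M^2=\mathbb EW_1^{(M)}\le\mathbb EW_1^{(M+1)}=\varepsilon+\mathbb E[a_M\xi_0].
$$
Lemma 1 and $|u_0|\le1$ now give
$$
\Delta_P(\hat\theta_M^{\rm NR})\le\mathbb Ea_M^2-2\,\mathbb E[a_M\xi_0]\le\varepsilon-\mathbb E[a_M\xi_0].
$$
Dropping every $\varepsilon$ in (1) except the innermost one gives the second inequality. ∎

**Proposition 1.** Let $W_t$ be the squared coefficient used at experiment $t$. Then $W_1=\varepsilon$, and monotonicity gives $W_{t+1}\le\varepsilon+\xi_t\sqrt{W_t}$. The total excess MSE is at most
$$
\sum_{t=1}^T\mathbb E\big[W_t-2\xi_t\sqrt{W_t}\big]\le T\varepsilon-\sum_{t=1}^T\mathbb E\big[\xi_t\sqrt{W_t}\big]\le T\varepsilon.\qquad∎
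$$

## Appendix B. Proof of Theorem 2

In $\mathcal G$, the within-experiment residuals are independent of the effects and of the means. We may therefore regard any estimator as a randomized function of the $X_t$. Every excess MSE is at least $-1$.

Let $d\le1$, and let $\hat\theta$ use experiments $-M,\dots,d$ and be $\varepsilon$-safe on $\mathcal G$, with $\varepsilon>0$. Put
$$
\nu=(M+1)/\varepsilon,\qquad w_0=(2M+4)\varepsilon .
$$
For $1\le i\le k$, let $e_{i,k}(\vartheta_1,\dots,\vartheta_k)$ be the excess MSE of this estimator applied to experiment $i$ in the following environment: $\theta_t=\vartheta_t$ for $1\le t\le k$, and all other effects are i.i.d. $N(0,\nu)$.

**Lemma 2.** *For $k\le M+2$ and every $\vartheta\in\mathbb R^k$, we have $\sum_{i=1}^ke_{i,k}(\vartheta)\le w_0$.*

*Proof.* Concatenate independent blocks, each consisting of $M+1$ independent $N(0,\nu)$ effects followed by $\vartheta_1,\dots,\vartheta_k$. A uniformly random phase makes this process stationary. Safety implies that the excess MSEs over one block sum to at most $(M+1+k)\varepsilon\le(2M+3)\varepsilon$.

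The position holding $\vartheta_i$ contributes $e_{i,k}(\vartheta)$. Given the phase, each random effect is independent of all other experiments. Its Bayes risk is $\nu/(1+\nu)$, so its position contributes at least $-1/\nu$. These $M+1$ positions together contribute at least $-\varepsilon$. ∎

**Lemma 3.** *Suppose that a randomized estimator of $\theta$ from $X\sim N(\theta,1)$ has excess MSE $e(\theta)\le w$ for all $\theta$, where $0\le\delta w\le1$. Then*
$$
\delta\int(w-e)\,dN(0,\delta)\le2\sqrt{\delta w}.
$$

*Proof.* Let $w>0$. The Bayes risk under $N(0,1/w)$ is $1/(1+w)\ge1-w$, so $\int(w-e)\,dN(0,1/w)\le2w$. The integrand is nonnegative, and the density of $N(0,\delta)$ is at most $(\delta w)^{-1/2}$ times that of $N(0,1/w)$. The case $w=0$ follows by taking a limit. ∎

**Upper bound on the saving.** Let $d=0$, so that $e_{i,k}=e_{i,i}$ depends only on $\vartheta_1,\dots,\vartheta_i$. Draw the $\vartheta_i$ i.i.d. from $N(0,\delta)$ and set
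$$
z_k=\delta\Big(w_0-\sum_{i\le k}\mathbb Ee_{i,i}\Big).
$$
Lemma 2 gives $z_k\ge0$ and
$$
\mathbb E[e_{k,k}\mid\vartheta_k=\theta]\le z_{k-1}/\delta\quad\text{for all }\theta.
\tag{7}
$$
The left side is the excess MSE of a randomized estimator of $\theta$. By Lemma 3, $z_k\le2\sqrt{z_{k-1}}$ whenever $z_{k-1}\le1$. It follows by induction that
$$
\min(z_k,1)\le4(z_0/4)^{2^{-k}} .
\tag{8}
$$
Indeed, the right side obeys the recursion $y\mapsto2\sqrt y$, and once it reaches $1$ it stays at least $1$.

The window at experiment $M+1$ contains only $\vartheta_1,\dots,\vartheta_{M+1}$. Therefore $-\delta\Delta_{P_\delta}(\hat\theta)=z_{M+1}-z_M\le z_{M+1}$. This quantity is also at most $\delta/(1+\delta)<1$, by the Bayes risk under $P_\delta$. Now apply (8), together with $((2M+4)/4)^{2^{-(M+1)}}\le5/4$.

**Lower bound on the saving.** Take $\kappa^2=\delta$. Under $P_\delta$, the statistic $\widehat V_0$ is an average of $\chi^2_1$ variables, so $\mathbb E\log\widehat V_0\ge\mathbb E\log\chi_1^2>-2$. Also, $\mathbb E(|X_0|+\widehat V_0^{1/2})^2\le6\delta$. By (6) and Jensen's inequality,
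$$
\mathbb E\log(\sqrt\delta\,\xi_0)\ge-2-\tfrac32\log7\ge-5 .
$$
Another application of Jensen's inequality gives $\mathbb E\prod_{i=0}^M(\sqrt\delta\,\xi_{-i})^{2^{-i}}\ge c_1:=e^{-10}$.

Use (1) with tolerance $\varepsilon'=c_1^2\varepsilon/4$, and write $\beta=2^{-(M+1)}\le1/2$. By Theorem 1,
$$
-\delta\Delta_{P_\delta}\ge c_1(\delta\varepsilon')^\beta-\delta\varepsilon'\ge\frac{c_1^2}{2}(\delta\varepsilon)^\beta-\frac{c_1^2}{4}\delta\varepsilon\ge\frac{c_1^2}{4}(\delta\varepsilon)^\beta.\qquad∎
$$

## Appendix C. Proof of Theorem 3

The weights $v_j^{(k)}$ are nonnegative functions of $D_{<0}$. Shifting them forward by $kq$ gives
$$
\tilde v_{j,k}=\frac{\eta H_{-q}}J\prod_{i=0}^{k-1}(1-\eta\,\ell_{j,iq}).
$$
Put $U_k=1+\sum_j\tilde v_{j,k}$ and $L_k=U_k^{-1}\sum_j\tilde v_{j,k}\,\ell_{j,kq}$. Convexity, (3), and stationarity give $\Delta_P(\hat\theta^{(k)})\le\mathbb EL_k$.

Since $U_{k+1}/U_k=1-\eta L_k$, we have
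$$
\eta\sum_{k=0}^{N-1}L_k\le\log U_0-\log U_N\le\eta H_{-q}-\log U_N .
$$
Adding (2) cancels $\mathbb EH$. By convexity,
$$
(N+1)\,\Delta_P(\hat\theta^{\rm SF})\le\varepsilon-\eta^{-1}\,\mathbb E\log U_N .
\tag{9}
$$
Because $U_N\ge1$, the estimator is $\varepsilon$-safe.

Let $\Omega$ be any event contained in $\{H_{-q}\ge\gamma\}$. On $\Omega$, use $U_N\ge\tilde v_{j,N}$ and the inequality $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$. Off $\Omega$, use $U_N\ge1$. This gives
$$
-\eta^{-1}\mathbb E\log U_N\le\sum_{i=0}^{N-1}\mathbb E[\ell_{j,iq}\mathbf 1_\Omega]+N\eta B_j^2+\frac1\eta\log\frac J{\eta\gamma}.
\tag{10}
$$
For $\Omega=\{H_{-q}\ge\gamma\}$, each expectation in the sum is at most $\mathbb E\ell_{j,0}+B_jP(H<\gamma)$. Substituting into (9) completes the proof. ∎

## Appendix D. Proof of Theorem 4

### D.1. A dictionary of audited rules

The statistic $c_t(h)$ can be unbounded even when $h$ is bounded. The next proof adds a correction that makes outliers harmless.

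**Lemma 4.** *There is a countable list of audited rules on $\mathcal P$ such that $\inf_j\mathbb E_P\ell_{j,0}\le R^*(P)-\mathbb E_PV_0$ for every $P\in\mathcal P$.*

*Proof.* For each $K$, the tuple $(D_{-K},\dots,D_{-1},Y_{0,-1})$ lies in a countable disjoint union of Euclidean spaces. Choose a countable uniformly dense set of continuous, compactly supported functions on this space. For every $P$, the union of these sets over $K$ is dense in the $L^2$ space that defines $R^*(P)$. The MSE of $\bar Y_0+g_0(h)$ is continuous in that norm. It therefore suffices to approximate the excess MSE of each such $h$.

Choose $b$, $r$, and $n_*$ so that $|h|\le b$, and so that $h(D_{<t},y)=0$ whenever $y$ has at least $n_*$ entries or has an entry outside $[-r,r]$. For an integer $L\ge r$, put $\psi(x)=\operatorname{sgn}(x)\mathbf 1\{|x|>L\}$. Define
$$
h_L(D_{<t},y)=h(D_{<t},y)-b\sum_i\psi(y_i)
$$
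when $y$ has fewer than $n_*$ entries, and $h_L=0$ otherwise. This function is bounded.

Suppress $t$ and the past data. For $n\le n_*$, since deviations from the mean sum to zero,
$$
c(h_L)=\frac1n\sum_j(\bar Y-Y_j)\big[h(Y_{-j})+b\,\psi(Y_j)\big].
$$
There are three cases.

- If every $|Y_j|\le L$, then $c(h_L)\le2Lb$.
- If at least two observations lie outside $[-r,r]$, then every $h(Y_{-j})$ vanishes. Monotonicity of $\psi$ gives $c(h_L)\le0$.
- Otherwise, one observation has $|Y_i|>L$ and all others lie in $[-r,r]$. Only term $i$ survives. Its first factor has the sign of $-Y_i$, and its second is zero or has the sign of $Y_i$. Again $c(h_L)\le0$.

Hence $\ell=\max\{g(h_L)^2+2c(h_L),-L'\}$ is bounded for every positive integer $L'$. By Lemma 1, it audits $g(h_L)$.

As $L'\to\infty$, monotone convergence gives $\mathbb E\ell\to\Delta_P(\bar Y_0+g_0(h_L))$. As $L\to\infty$, dominated convergence sends the latter to $\Delta_P(\bar Y_0+g_0(h))$. Listing all triples $(h,L,L')$ proves the lemma. ∎

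### D.2. Tuning

Suppose that seeds with tolerance $\varepsilon_M$ and memory $m=m_M$ are given, with $M-m\to\infty$. Put the zero rule first in the dictionary, and set
$$
N=\lfloor(M-m)/(2q)\rfloor,\qquad \eta=1/(2\sqrt N),\qquad\gamma=1/N .
$$
Among the first $N$ rules, keep those with memory at most $N$ and $B_j\le\sqrt N$. Then (4) uses at most $M$ past experiments. For the finitely many $M$ with $N<1$, use the seed alone if $m\le M$, and $\bar Y_0$ otherwise.

Every fixed rule is eventually kept. Theorem 3 therefore shows that
$$
P(H<1/N)\to0\quad\Longrightarrow\quad\limsup_M\Delta_P(\hat\theta_M)\le\inf_j\mathbb E_P\ell_{j,0}.
\tag{11}
$$

### D.3. Proof of part (i)

Take $m=\max\{\lceil M/2\rceil,\lceil\log_2\log(1/\varepsilon_M)\rceil\}$. By (5), $M-m\to\infty$.

We use a version of the nested radical that keeps half of its budget in reserve:
$$
W_t^{(0)}=\varepsilon_M,\qquad W_{t+1}^{(k+1)}=\varepsilon_M+\tfrac12W_t^{(k)}+\xi_t\sqrt{W_t^{(k)}} .
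$$
Write $W=W_0^{(m)}$. The argument of Appendix A gives $\tfrac12\mathbb EW\le\varepsilon_M+\mathbb E[\xi_0\sqrt W]$. Hence $\hat\theta^S=\bar Y_0-\tfrac12\sqrt W\,u_0$ satisfies
$$
\Delta_P(\hat\theta^S)\le\tfrac14\mathbb EW-\mathbb E[\xi_0\sqrt W]\le\varepsilon_M-\tfrac14\mathbb EW .
$$
It is a seed with $H=\min(1,W/4)$. Safety now follows from Theorem 3.

**Regular processes.** Regularity and (6) imply $\mathbb E\log^+\log^+(1/\xi_0)<\infty$. By Borel–Cantelli, almost surely $\log^+(1/\xi_{-i})\le1.5^{\,i}$ for all large $i$. Therefore
$$
W\ge\varepsilon_M^{2^{-m}}\prod_{i=1}^m\xi_{-i}^{\,2^{1-i}}\ge e^{-1}\prod_{i\ge1}\min(\xi_{-i},1)^{2^{1-i}}>0\quad\text{a.s.}
$$
The last bound does not depend on $M$. Efficiency follows from (11) and Lemma 4.

**All processes.** Now suppose $\log^+\log(1/\varepsilon_M)=o(M)$. For rational $c\in(0,1/2]$, let $S_i(c)$ count the indices $1\le l\le i$ with $\xi_{-l}\ge c$. Let $E$ be the event that $\liminf_iS_i(c)/i>0$ for some such $c$. This event is shift-invariant and is determined by $D_{<t}$ for every $t$.

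Consider $x=\log^+(1/W_t^{(k)})$ along the recursion. A step with $\xi_t\ge c$ sends $x$ to at most $x/2+\log(1/c)$. Any other step sends it to at most $x+\log2\le x+\log(1/c)$. Thus
$$
\log^+(1/W)\le2^{-S_m(c)}\log(1/\varepsilon_M)+\log(1/c)\sum_{i\ge0}2^{-S_i(c)} .
$$
On $E$, the right side stays bounded as $M\to\infty$ for a suitable $c$, because $m\ge M/2$. Hence $P(E\cap\{H<1/N\})\to0$.

On $E^c$, the ergodic theorem gives $\xi_t=0$ almost surely, and so $\widehat V_t=0$ by (6). It follows that $\mathbb E[V_t\mathbf 1_{E^c}]=\mathbb E[\widehat V_t\mathbf 1_{E^c}]=0$. By (3), $\mathbb E[\ell_{j,t}\mathbf 1_{E^c}]\ge0$.

Apply (10) with $\Omega=E\cap\{H_{-1}\ge1/N\}$. Each expectation in its sum is at most $\mathbb E\ell_{j,0}+B_jP(E\cap\{H<1/N\})$. The conclusion of (11) therefore holds again, and Lemma 4 gives efficiency. ∎

### D.4. Proof of part (ii)

**Lemma 5.** *Fix $d\ge0$. Suppose that, for infinitely many $M$, there is an event $E_M$ determined by the past effects such that $P_1(E_M)\ge1/2$ and*
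$$
\mathbb E_{P_1}[(\hat\theta_M-\theta_0)^2\mid E_M,\theta_0]\le C
$$
*for a constant $C$. Then the MSE under $P_1$ does not converge to the Bayes risk $1/2$.*

*Proof.* The posterior mean under $P_1$ is $X_0/2$. Convergence would therefore imply $\mathbb E(\hat\theta_M-X_0/2)^2\to0$. For fixed $L>0$, the same would hold conditionally on $E_M\cap\{\theta_0\ge L\}$, whose probability is bounded below. On this event, $X_0/2$ has conditional MSE at least $L^2/4$. Thus $L^2/4\le C$ for every $L$, a contradiction. ∎

If (5) fails, there is an integer $r\ge0$ with $\varepsilon_M\le\exp(-2^{M-r})$ for infinitely many $M$. Use the notation of Appendix B with $\delta=1$. For large such $M$, we have $z_0\le\exp(-2^{M-r-1})$.

At $k=M-r-2$, inequality (8) gives $z_k\le4e^{-2}<1$. Each further step adds at most $1$, so $z_M\le r+3$. By (7), the MSE given $\theta_0$ is at most $r+4$. Lemma 5 applies with $E_M$ equal to the whole space. ∎

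## Appendix E. Proof of Theorem 5

We use Stein's (1981) identity. If $X\sim N(\theta,I)$ and $G$ is a bounded Lipschitz vector field, then $X+G(X)$ has total excess MSE $\mathbb E[|G(X)|^2+2\operatorname{div}G(X)]$.

### E.1. Reduction to seeds, and parts (i) and (iii)

For smooth, compactly supported $\varphi$, let $g_t=\varphi(X_{t-K},\dots,X_{t+d})$ and $\ell_t=g_t^2+2\,\partial g_t/\partial X_t$. Stein's identity in the variable $X_t$ shows that this rule is audited on $\mathcal G$, with equality in (3).

Take a countable uniformly dense set of such functions for each $K$. Their union is dense in $L^2$ of the law of $(X_t)_{t\le d}$, for every $P\in\mathcal G$. This dictionary therefore satisfies $\inf_j\mathbb E_P\ell_{j,0}=R_d(P)-1$. By (11), attainability follows once we have seeds with $M-m\to\infty$ for which $H$ is bounded below by a positive random variable that does not depend on $M$.

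For $d=0$, Appendix D.3 supplies such seeds and Appendix D.4 proves necessity. This proves (i).

For $d\ge2$, take $G(x)=-x/(1+|x|^2)$ on $\mathbb R^3$. Then
$$
|G|^2+2\operatorname{div}G=-\frac{6+|x|^2}{(1+|x|^2)^2}\le-\frac1{1+|x|^2}.
$$
Define
$$
\hat\theta^S=X_0+\tfrac13\big[G_1(X_0,X_1,X_2)+G_2(X_{-1},X_0,X_1)+G_3(X_{-2},X_{-1},X_0)\big].
$$
By convexity and stationarity, this is a seed with $\varepsilon=0$, $m=2$, and $H=\tfrac13(1+X_0^2+X_1^2+X_2^2)^{-1}>0$. Since $U_N>1$, inequality (9) gives $\Delta_P<0$. This proves (iii).

### E.2. Sufficiency in part (ii)

Consecutive pairs of experiments overlap. The saving from one pair must therefore cover the cost of the next at every value of their shared coordinate. The following field has this property. Put
$$
\omega(y)=(1+y^2)^{-3/4},\qquad \lambda(w)=\frac1{1+4\log(1/w)} .
$$

**Lemma 6.** *For $0<w\le1$, there is a bounded Lipschitz field $G^w$ on $\mathbb R^2$, jointly measurable in $(w,x)$, such that almost everywhere*
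$$
|G^w|^2+2\operatorname{div}G^w\le2w\,\omega(x_1)-\tfrac12\lambda(w)\,\omega(x_1)^3\omega(x_2).
$$

*Proof.* Write $z=|x|^2$ and $\lambda=\lambda(w)\le1$. Define
$$
\chi(z)=1-(1+z)^{-1/4},\qquad \Lambda(z)=1+\log^+\frac1{w^4(1+z)},\qquad f=\chi/\Lambda .
$$
The radial field $A(x)=-f(z)x/z$ satisfies $2|A|^2+2\operatorname{div}A=2f^2/z-4f'$. Note that $\chi\le z/(1+z)$, that $4\chi'=(1+z)^{-5/4}$, and that $\Lambda\le1/\lambda$.

If $1+z<w^{-4}$, then
$$
f'=\frac{\chi'}\Lambda+\frac{\chi}{(1+z)\Lambda^2}\ge\lambda\chi'+\frac{f^2}z .
$$
If $1+z>w^{-4}$, then $f=\chi$ and $f^2/z\le(1+z)^{-1}\le w\,\omega(x_1)$. In both cases,
$$
2|A|^2+2\operatorname{div}A\le2w\,\omega(x_1)-\lambda(1+z)^{-5/4}.
\tag{12}
$$

Next let $k(x)=x_1(1+x_1^2)^{-1/2}(1+z)^{-3/4}$ and $B(x)=(-\lambda k(x)/4,\,0)$. We have $k^2\le(1+z)^{-5/4}$ and
$$
\partial_1k\ge\omega(x_1)^2(1+z)^{-3/4}-\tfrac32(1+z)^{-5/4}.
$$
Also, $(1+z)^{-3/4}\ge\omega(x_1)\omega(x_2)$. Hence
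$$
2|B|^2+2\operatorname{div}B\le\tfrac78\lambda(1+z)^{-5/4}-\tfrac12\lambda\,\omega(x_1)^3\omega(x_2).
\tag{13}
$$
Take $G^w=A+B$, use $|A+B|^2\le2|A|^2+2|B|^2$, and add (12) and (13). ∎

For $\varepsilon\in(0,1)$, define
$$
w_t^{(0)}=\varepsilon/2,\qquad w_{t+1}^{(k+1)}=\varepsilon/2+\tfrac18\lambda(w_t^{(k)})\,\omega(X_t)^3 .
$$
These values lie in $(0,1)$, depend only on data before $t$, and are nondecreasing in $k$. Fix $k=\log^*(1/\varepsilon)$, write $w_t=w_t^{(k)}$, and set
$$
\hat\theta^S=X_0+\tfrac12\big[G_1^{w_0}(X_0,X_1)+G_2^{w_{-1}}(X_{-1},X_0)\big].
$$
By convexity and stationarity, $\Delta_P(\hat\theta^S)$ is at most half the total excess MSE of $(X_0,X_1)+G^{w_0}(X_0,X_1)$. Apply Stein's identity conditionally on the effects and the past data. Lemma 6 then gives
$$
\Delta_P(\hat\theta^S)\le\mathbb E[w_0^{(k)}\omega(X_0)]-2\,\mathbb E[w_1^{(k+1)}\omega(X_1)]+\varepsilon\le\varepsilon-\mathbb E[w_0^{(k)}\omega(X_0)].
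$$
The last step uses monotonicity in $k$ and stationarity. We have a seed with $m=\log^*(1/\varepsilon)+1$ and $H=w_0^{(k)}\omega(X_0)$.

It remains to bound $H$ from below. Let
$$
Q=\max\Big\{40,\ \sup_{i\ge0}\frac{8\,\omega(X_{-i-1})^{-3}}{\tau_i}\Big\}.
$$
For regular $P$, Borel–Cantelli gives $\log^+\log^+|X_{-i}|\le i$ eventually, so $Q<\infty$ almost surely.

Put $y_i=1/w_{-i}^{(k-i)}$. Then $y_k=2/\varepsilon\le(Q\tau_k)^2$. If $y_{i+1}\le(Q\tau_{i+1})^2$, then
$$
y_i\le8\,\omega(X_{-i-1})^{-3}(1+4\log y_{i+1})\le Q\tau_i\,(1+8\log Q+8\tau_i)\le(Q\tau_i)^2 .
$$
By induction, $H\ge Q^{-2}\omega(X_0)$ for every $\varepsilon$. This proves sufficiency.

### E.3. Necessity in part (ii), and part (iv)

**Lemma 7.** *There is an absolute constant $C$ with the following property. Let $R\ge16$. Suppose that a randomized estimator $X+g$ of a bivariate normal mean has total excess MSE at most $R^{-3}$ on $|\theta|\le R$. Then each coordinate has excess MSE at least $-C/\sqrt{\log R}$ on $|\theta|\le\sqrt R-1$.*

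*Proof.* The bias $b(\theta)=\mathbb E_\theta g$ is smooth, and the total excess MSE equals $\mathbb E_\theta|g|^2+2\operatorname{div}b(\theta)$. Let $\zeta(\theta)=\min\{1,\,2\log^+(R/|\theta|)/\log R\}$, so that $\int|\nabla\zeta|^2=4\pi/\log R$. Integration by parts gives
$$
2\int\zeta^2\operatorname{div}b=-4\int\zeta\,b\cdot\nabla\zeta\ge-\frac12\int\zeta^2\,\mathbb E_\theta|g|^2-8\int|\nabla\zeta|^2 .
$$
Consequently,
$$
\int_{|\theta|\le\sqrt R}\mathbb E_\theta|g|^2\,d\theta\le\frac{2\pi}R+\frac{64\pi}{\log R}\le\frac{66\pi}{\log R}.
$$
Each $\theta$ with $|\theta|\le\sqrt R-1$ is therefore within distance $1$ of some $\theta'$ with $\mathbb E_{\theta'}|g|^2\le66/\log R$.

The excess MSE of coordinate $i$ at $\theta$ is at least $2\,\mathbb E_\theta[(X_i-\theta_i)g_i]$. Change measure to $\theta'$ and apply Cauchy–Schwarz. Because $|\theta-\theta'|\le1$, this bounds the absolute value of that expectation by an absolute constant times $(\mathbb E_{\theta'}|g|^2)^{1/2}$. ∎

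Return to the notation of Appendix B with $d=1$, so that $w_0=(2M+4)\varepsilon$. For $i<k$, the quantity $e_{i,k}$ equals $e_i:=e_{i,i+1}$, a function of $\vartheta_1,\dots,\vartheta_{i+1}$. In particular, $e_{M+1}$ is the excess MSE of the estimator when all effects in its window are fixed.

Define $A_k=w_0-\sum_{i<k}e_i$, which depends on $\vartheta_1,\dots,\vartheta_k$. Lemma 2 gives
$$
e_k+e_{k+1,k+1}\le A_k,\qquad 1\le k\le M+1 .
\tag{14}
$$
For fixed $\vartheta_1,\dots,\vartheta_{k-1}$, the left side is the total excess MSE of a randomized estimator of $(\vartheta_k,\vartheta_{k+1})$ from $(X_k,X_{k+1})$.

Let $\rho_j=\tau_j^{1/16}$, so that $\log\rho_j=\tau_{j-1}/16$. Choose an absolute constant $j_0\ge1$ such that $\sum_{j\ge j_0-1}\rho_j^{-2}\le1/2$ and, for every $j\ge j_0$,
$$
\rho_j\ge16,\qquad\sqrt2\,\rho_{j-1}\le\sqrt{\rho_j}-1,\qquad\rho_j^{-3}+C/\sqrt{\log\rho_j}\le\rho_{j-1}^{-3}.
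$$
Suppose that $w_0\le\rho_{j_*-1}^{-3}$ for some $j_*>j_0$, and put $R_k=\rho_{j_*-k}$. We claim that, for $1\le k\le\min(M+1,j_*-j_0)$,
$$
A_k\le R_k^{-3}\quad\text{whenever }|\vartheta_i|\le R_{i+1}\text{ for all }i<k\text{ and }|\vartheta_k|\le R_k .
\tag{15}
$$
For $k=1$, this is the assumption on $w_0$. If it holds at $k$, then (14) and Lemma 7 give
$$
e_k\ge-C/\sqrt{\log R_k}\quad\text{whenever }|\vartheta_i|\le R_{i+1}\text{ for all }i\le k\text{ and }|\vartheta_{k+1}|\le R_{k+1}.
\tag{16}
$$
On that set, $A_{k+1}=A_k-e_k\le R_{k+1}^{-3}$. This proves the claim.

**Necessity in (ii).** Suppose that $M\le\log^*(1/\varepsilon_M)+r$ for infinitely many $M$ and a fixed integer $r\ge0$. For large such $M$,
$$
w_0\le(2M+4)/\tau_{M-r-1}\le\rho_{M-r-1}^{-3}.
$$
Take $j_*=M-r$ and $k_*=M-r-j_0$. Let $E_M$ be the event that $|\vartheta_i|\le R_{i+1}$ for every $i\le k_*$. It involves only effects that precede the target $\vartheta_{M+1}$. Under $P_1$, it has probability at least $1/2$ by Chebyshev's inequality.

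On $E_M$, (15) gives $A_{k_*}\le1$. Every excess MSE is at least $-1$, so (14) yields $e_{M+1}\le r+j_0+3$ for all values of the remaining effects. By Lemma 5, the MSE under $P_1$ cannot converge to $R_1(P_1)=1/2$.

**Part (iv).** It suffices to treat $d=1$. A $0$-safe estimator is $\varepsilon$-safe for every $\varepsilon>0$, so $j_*$ may be arbitrarily large. The function $e_{M+1}$ does not depend on $\varepsilon$, and (16) shows that it is nonnegative everywhere. Thus every $0$-safe estimator has $\Delta_{P_1}\ge0$.

If $X_0+g$ is $0$-safe, then so is $X_0+g/2$, by convexity. Hence
$$
0\le\Delta_{P_1}(X_0+g/2)=\tfrac12\Delta_{P_1}(X_0+g)-\tfrac14\mathbb E_{P_1}g^2\le-\tfrac14\mathbb E_{P_1}g^2 .
$$
So $g=0$ almost surely under $P_1$. The laws in $\mathcal G$ are mutually absolutely continuous on any finite window, and the same conclusion holds throughout $\mathcal G$. ∎
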